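# THE PRICE OF IMPROVING THE NUMERICAL BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the $n^{-1/4}$ error of the numerical bootstrap can be reduced for Lipschitz functions whose directional expansion has a quadratic remainder. For a normal mean in dimension $d\ge2$, we consider all randomized, adaptive procedures that evaluate the function at most $N\ge2$ times per replicate. Their minimax bounded Lipschitz error for the joint distribution of the sample mean and the plug-in estimator is
$$n^{-1/2}+n^{-1/4}N^{-(2d-1)/(2d-2)},$$
up to a factor $n^{o(1)}$. The numerical bootstrap is therefore rate optimal for this problem when $N$ is bounded. When evaluations are unrestricted, a bootstrap centered at an estimated vertex of the function attains the optimal rate $n^{-1/2}$. It does so in any separable normed space in which the underlying estimator is root-$n$ consistent and has an equally accurate bootstrap with bounded second moments.

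*Key words and phrases.* Bootstrap, directional differentiability, minimax lower bound, oracle complexity.

## 1. Introduction

We give lower bounds, and upper bounds with the same exponents, on the accuracy of resampling methods for directionally differentiable functions. The numerical bootstrap of Hong and Li [9], which extends the rescaled bootstrap of [6], remains consistent at a kink and needs only two function values per replicate. Section 2.1 of [9] argues that when the function has both a kink and a nonzero second derivative, the best step size leaves an error of order $n^{-1/4}$, the same as for subsampling. We show that this error is a cost of using few function values. The data themselves support the rate $n^{-1/2}$, with no further smoothness and no description of the kinks.

Section 2 constructs a bootstrap with error $O_p(n^{-1/2})$ and compares it with earlier methods. Section 2.2 gives a function for which no step size, even one chosen from the data, takes the numerical bootstrap below $n^{-1/4}$. Section 3 shows that $n^{-1/2}$ cannot be improved. Section 4 contains the main result, the trade-off between accuracy and the number of evaluations in the normal mean model. It covers two targets: the joint distribution of the sample mean and the plug-in estimator, and the derivative in a given direction. All results concern root-$n$ consistent estimators. The proofs are in the Appendix.

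## 2. A vertex bootstrap method

Let $\phi:\mathbb D\to\mathbb E$ be a Borel map between separable normed spaces. Let $\hat\mu_n$ estimate $\mu\in\mathbb D$, and write
$$Z_n=\sqrt n(\hat\mu_n-\mu),\qquad \hat{\mathcal J}_n=\sqrt n\big(\phi(\hat\mu_n)-\phi(\mu)\big).$$
Let $Z_n^*$ be a bootstrap version of $Z_n$. We measure error by
$$\rho(U^*,U)=\sup_T|E^*T(U^*)-ET(U)|,$$
where $E^*$ is conditional on the data and $T$ ranges over the 1-Lipschitz functions with $|T|\le1$.

In the *normal model*, $\hat\mu_n$ is the mean of $n$ independent $N(\mu,I_d)$ vectors, $Z_n^*\sim N(0,I_d)$ is independent of the data, and $\phi$ is real valued.

**Definition 2.1.** The map $\phi$ has a *quadratic remainder* at $\mu$, with constant $K$ and radius $b$, if there is a map $\phi'_\mu$, positively homogeneous of degree one, such that
$$\|\phi(\mu+h)-\phi(\mu)-\phi'_\mu(h)\|\le K\|h\|^2\qquad\text{for }\|h\|\le b.$$
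The class $\mathcal F_d$ consists of the pairs $(\phi,\mu)$ for which $\phi:\mathbb R^d\to\mathbb R$ is 1-Lipschitz and this inequality holds with $K=1$ and $b=\infty$.

By compactness of the unit sphere, second order Hadamard directional differentiability tangentially to $\mathbb R^d$ (Definition 2.2 of [9]) implies a quadratic remainder. If $\phi$ is also Lipschitz, a constant multiple of it gives a member of $\mathcal F_d$. On $\mathcal F_d$ the derivative $\phi'_\mu$ is 1-Lipschitz.

The numerical bootstrap with step size $\epsilon$ is
$$\hat{\mathcal J}^*_{n,\epsilon}=\frac{\phi(\hat\mu_n+\epsilon Z_n^*)-\phi(\hat\mu_n)}{\epsilon}.$$
On $\mathcal F_d$, for every $h$,
$$\left|\frac{\phi(\hat\mu_n+\epsilon h)-\phi(\hat\mu_n)}{\epsilon}-\phi'_\mu(h)\right|\le\frac{2|\hat\mu_n-\mu|}{\epsilon}+\epsilon|h|^2, \tag{2.1}$$
and $\epsilon=n^{-1/4}$ balances the two terms.

The first term arises because $\phi$ resembles a cone with vertex $\mu$, while the difference quotient is taken at $\hat\mu_n$. The vertex cannot in general be estimated faster than $n^{-1/2}$. It is enough, however, to find any nearby point that behaves like a vertex. Define
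$$D_\nu(h)=\phi(\nu+2h)-2\phi(\nu+h)+\phi(\nu),$$
which vanishes when $\phi$ is a cone with vertex $\nu$. For every function $\phi$ and $e=\nu-\mu$,
$$
\begin{aligned}
&[\phi(\nu+h)-\phi(\nu)]-[\phi(\mu+h)-\phi(\mu)]\\
&\qquad=\tfrac12\big[D_\mu(h)+D_\mu(h+e/2)-D_\nu(h)-D_\nu(h-e/2)\big].
\end{aligned}\tag{2.2}
$$
Indeed, the values at $\mu+2h$, $\nu+2h$ and $(\mu+\nu)/2+h$ cancel on the right. Thus two approximate vertices have nearly the same increments.

Accordingly, put
$$\Delta_n(\nu)=\sup_{0<\|h\|\le n^{-1/4}}\frac{\|D_\nu(h)\|}{\|h\|^2},$$
and let $\tilde\mu_n$ minimize $\sqrt n\|\nu-\hat\mu_n\|+\Delta_n(\nu)$ to within 1. A measurable choice exists, because the search can be restricted to a countable dense subset of the graph of $\Delta_n$. The *vertex bootstrap* is
$$\tilde{\mathcal J}_n^*=\sqrt n\big(\phi(\tilde\mu_n+Z_n^*/\sqrt n)-\phi(\tilde\mu_n)\big).$$
It uses neither $K$ nor $b$. We compare it with the infeasible replicate $\mathcal J_n^\circ=\sqrt n(\phi(\mu+Z_n^*/\sqrt n)-\phi(\mu))$.

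**Theorem 2.1 (Accuracy of the vertex bootstrap).** *Let $\phi$ have a quadratic remainder at $\mu$ with constant $K$ and radius $b\ge2n^{-1/4}$, and put $S_n=\|Z_n\|+6K+1$.*

(i) *For every realization,*
$$\min\{\|\tilde{\mathcal J}_n^*-\mathcal J_n^\circ\|,2\}\le 2S_n(\|Z_n^*\|+S_n)^2/\sqrt n .$$

(ii) *If $\phi$ is $L$-Lipschitz with $L\ge1$, then*
$$\rho(\tilde{\mathcal J}_n^*,\hat{\mathcal J}_n)\le 2S_nE^*(\|Z_n^*\|+S_n)^2/\sqrt n+L\rho(Z_n^*,Z_n).$$

(iii) *In the normal model, for every $x\neq0$,*
$$P^*(\tilde{\mathcal J}_n^*\le x)-P(\hat{\mathcal J}_n\le x)=O_p(n^{-1/2}).$$

The bound in (ii) is $O_p(n^{-1/2})$ whenever $\|Z_n\|$, $E^*\|Z_n^*\|^2$ and $\sqrt n\rho(Z_n^*,Z_n)$ are $O_p(1)$. In the normal model $\rho(Z_n^*,Z_n)=0$, so the expected error is at most $C_dn^{-1/2}$ uniformly over $\mathcal F_d$.

### 2.1. Comparison with earlier methods

The best general rates we know of are those of the numerical delta method [8]. Its difference formulas of order $p$ give $n^{-p/(2p+2)}$ when $p+1$ directional derivatives exist. Theorem 2.1 improves on each of these rates under the assumption for $p=1$. Extrapolation can also improve the $m$-out-of-$n$ bootstrap, given an expansion of the sampling distribution [2]. When the kinks have a known simple form, one can estimate $\phi'_\mu$ analytically after a pretest [7].

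Resampling from a modified estimator is an established way to restore consistency [1, 15, 16]. The new feature of Theorem 2.1 is a single choice of center that attains the parametric rate for the whole class. Identity (2.2) is an elementary form of the cone-splitting principle of geometric analysis [4, 13], by which homogeneity about two points forces invariance along the line joining them. In a different setting, [17] recovers the vertex of a conical measure from its score under a rank condition. Here the vertex need not be identifiable.

### 2.2. Data-driven step sizes: A counter example

The bound (2.1) leaves open whether a well chosen step size could make the two errors cancel. In the following example they have the same sign.

**Theorem 2.2.** *In the normal model with $d=1$, let $\phi(x)=|x|/(1+|x|)$ and $\mu=0$. Then $(\phi,\mu)\in\mathcal F_1$, and almost surely*
$$\inf_{\epsilon>0}\rho(\hat{\mathcal J}^*_{n,\epsilon},\hat{\mathcal J}_n)\ge\tfrac1{64}\min\{n^{-1/4}|Z_n|^{1/2},1\}-n^{-1/2}.$$

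The infimum is taken after the data are observed, so the bound applies to every rule for selecting $\epsilon$, including a double bootstrap. With $\epsilon=m^{-1/2}$ it also covers the parametric $m$-out-of-$n$ bootstrap.

## 3. Local analysis

The rate in Theorem 2.1 is optimal even for a known smooth function. Let $e_d$ be the last coordinate vector.

**Theorem 3.1.** *In the normal model, let $\phi(x)=\sin x_d$ and $\mu_j=(\pi/4+j/\sqrt n)e_d$ for $j=0,1$, so that $(\phi,\mu_j)\in\mathcal F_d$. There is $c>0$ such that, for all large $n$, every estimator of the law of $\hat{\mathcal J}_n$ has expected $\rho$-error at least $cn^{-1/2}$ at $\mu_0$ or $\mu_1$. The same holds for the mean absolute error of every estimator of $\phi'_\mu(e_d)$.*

Uniformity over $\mathcal F_d$ is different from uniformity over all $\mu$ for a fixed $\phi$. For $\phi(x)=|x|$ and $\mu\ne0$, the constant $K$ is of order $1/|\mu|$. Theorem 2.1 therefore gives no guarantee for parameters that approach a kink at rate $n^{-1/2}$, where uniformly consistent estimation of the distribution is in general impossible (see [6, 11]). Nor do we claim the one-sided conservativeness under drifting sequences in Theorem 3.1 of [9].

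## 4. Optimal accuracy with a limited number of evaluations

The definition of $\tilde\mu_n$ involves infinitely many values of $\phi$, and in applications each value may require solving an optimization problem. We now limit the number of values on which a replicate may depend. This differs from limiting the number of replicates, as in [10].

**Definition 4.1.** An *$N$-evaluation procedure* is a measurable randomized rule that observes the sample, evaluates $\phi$ at no more than $N$ points, and returns an output. Each point may depend on the sample, the randomization and the earlier values. The procedure knows that $(\phi,\mu)\in\mathcal F_d$ and has no other access to $\phi$.

In the normal model, define
$$\mathcal R_{n,N}=\inf\sup_{\mathcal F_d}E\,\rho\big((H,Y),(Z_n,\hat{\mathcal J}_n)\big),\qquad \mathcal R'_{n,N}=\inf\sup_{\mathcal F_d}E\,|Y-\phi'_\mu(e_d)|.$$
The infima are over $N$-evaluation procedures that return a replicate $(H,Y)\in\mathbb R^d\times\mathbb R$ and a number $Y$, respectively. The numerical bootstrap is the 2-evaluation procedure with $(H,Y)=(Z_n^*,\hat{\mathcal J}^*_{n,\epsilon})$.

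**Theorem 4.1 (Accuracy versus evaluations).** *Let $d\ge2$ and $\kappa>0$, and put*
$$\gamma_{n,N}=n^{-1/2}+n^{-1/4}N^{-\frac{2d-1}{2d-2}},\qquad \gamma'_{n,N}=n^{-1/2}+n^{-1/4}N^{-\frac1{2d-2}}.$$
*There are $c=c(d)>0$, $C=C(d,\kappa)$ and $n_0=n_0(d,\kappa)$ such that, for all $n\ge n_0$ and $N\ge2$,*
$$c\,\gamma_{n,N}\le\mathcal R_{n,N}\le Cn^{\kappa}\gamma_{n,N},\qquad c\,\gamma'_{n,N}\le\mathcal R'_{n,N}\le Cn^{\kappa}\gamma'_{n,N}.$$
*The lower bounds remain valid if $\phi$ is also required to be second order Hadamard directionally differentiable at $\mu$.*

For bounded $N$, the lower bounds and (2.1) show that both risks are exactly of order $n^{-1/4}$. No fixed difference formula, extrapolation scheme or adaptive rule with boundedly many evaluations has a better worst-case rate than the numerical bootstrap. A better exponent requires $N$ to grow as a power of $n$.

The exponent $1/2$ is first reached at $N=n^{(d-1)/(4d-2)}$ for the joint distribution, which is $n^{1/6}$ when $d=2$. For the derivative in a given direction it is first reached at $N=n^{(d-1)/2}$. Hence no polynomial budget improves the exponent $1/4$ for the derivative by an amount independent of the dimension.

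The exponents can be understood as follows. Suppose $\phi'_\mu$ has a ridge of slope $\eta$ and angular width $\eta$. A quadratic remainder can erase this ridge beyond distance $\eta$ from $\mu$, leaving a needle of width $\eta^2$. The data locate the needle only to within $n^{-1/2}$. Thus $N$ evaluations are likely to miss it if $N(\eta^2\sqrt n)^{d-1}$ is small, which gives $\gamma'_{n,N}$. A fraction $1/N$ of all directions can carry such needles before the procedure is likely to hit one by chance, which gives $\gamma_{n,N}$. The upper bounds show that, up to $n^\kappa$, nothing in $\mathcal F_d$ is harder.

The second term of $\gamma_{n,N}$ is a lower bound for the joint distribution, and hence for methods intended to handle vector-valued statistics. We do not claim it for the marginal law of a scalar $\hat{\mathcal J}_n$. For that law the upper bounds still apply, and our lower bounds are Theorems 2.2 and 3.1.

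### 4.1. Sharing evaluations between replicates

Theorem 4.1 counts every value on which a replicate depends. Most of these values can be reused.

**Theorem 4.2.** *In the normal model, let $d\ge2$ and $\kappa>0$, and let $n$ be large. After a preliminary stage with at most $n^{1/4+\kappa}$ evaluations, replicates $(H,Y)$ can be generated with two evaluations each. Their law, given the data and the preliminary stage, has expected $\rho$-distance at most $C(d,\kappa)n^{-1/2}\log n$ from that of $(Z_n,\hat{\mathcal J}_n)$, uniformly over $\mathcal F_d$.*

The constants in these upper bounds grow quickly with $d$ and $1/\kappa$. The procedures establish the rates and are not tuned for practical sample sizes.

## Appendix: Proofs for the theorems

Throughout, $f=\phi'_\mu$, $a^+=\max(a,0)$, $B(x,R)$ is the closed Euclidean ball, and $\operatorname{vol}$ is Lebesgue measure.

### A.1. Proof for Theorem 2.1

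Homogeneity of $f$ gives $\Delta_n(\mu)\le6K$. Comparing the criterion at $\tilde\mu_n$ with its value at $\mu$ yields
$$\Delta_n(\tilde\mu_n)\le S_n,\qquad \sqrt n\|\tilde\mu_n-\mu\|\le2S_n.$$
Apply (2.2) with $\nu=\tilde\mu_n$ and $h=Z_n^*/\sqrt n$. On the event $G=\{\|Z_n^*\|+S_n\le n^{1/4}\}$, all four arguments have norm at most $(\|Z_n^*\|+S_n)/\sqrt n\le n^{-1/4}$. Hence on $G$,
$$\|\tilde{\mathcal J}_n^*-\mathcal J_n^\circ\|\le2S_n(\|Z_n^*\|+S_n)^2/\sqrt n .$$
Off $G$ the right side exceeds 2. This proves (i). Part (ii) follows because $\mathcal J_n^\circ$ and $\hat{\mathcal J}_n$ are the same $L$-Lipschitz function of $Z_n^*$ and $Z_n$.

For (iii), we first show that for $Z\sim N(0,I_d)$ and $a>0$,
$$P\big(|f(Z)-x|\le a(1+|Z|)^2\big)\le C_d\,a/|x|. \tag{A.1}$$
Condition on $u=Z/|Z|$, and consider the radii $s\in[j,j+1]$ with $|sf(u)-x|\le a(j+2)^2$. They have measure at most $4a(j+2)^3/|x|$. This is trivial if $a(j+2)^2>|x|/2$. Otherwise the existence of one such radius forces $|f(u)|\ge|x|/(2j+2)$, which gives the bound. Multiplying by the maximum of the $\chi_d$ density on $[j,j+1]$ and summing over $j\ge0$ proves (A.1).

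On $G$ we have $|\tilde{\mathcal J}_n^*-f(Z_n^*)|\le3S_n^3(1+|Z_n^*|)^2/\sqrt n$. Markov's inequality gives $P^*(G^c)=O_p(n^{-1/2})$. By (A.1),
$$P^*(\tilde{\mathcal J}_n^*\le x)=P(f(Z)\le x)+O_p(n^{-1/2}).$$
The same approximation holds for $P(\hat{\mathcal J}_n\le x)$, since $|\hat{\mathcal J}_n-f(Z_n)|\le K|Z_n|^2/\sqrt n$ when $|Z_n|\le n^{1/4}$. ∎

### A.2. Proof for Theorem 2.2

Here $f(h)=|h|$ and the remainder has absolute value $h^2/(1+|h|)$, so $(\phi,0)\in\mathcal F_1$. Write $Z=Z_n^*$, $w=\hat\mu_n/\epsilon$ and $Y=\hat{\mathcal J}^*_{n,\epsilon}$. The map $s\mapsto s/(1+s)$ is increasing, subadditive and 1-Lipschitz on $[0,\infty)$. Therefore
$$Y^+\le\frac{|Z|}{1+\epsilon|Z|},\qquad Y^+\le(|w+Z|-|w|)^+.$$

Consider the event that $Z$ and $w$ have opposite signs and $1/2\le|Z|\le1$. Its conditional probability is $\Phi(1)-\Phi(1/2)>1/8$. On it, the first inequality gives $|Z|-Y^+\ge\min(\epsilon,1)/8$, and the second gives $|Z|-Y^+\ge\min(2|w|,1/2)$.

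Let $T(y)=\min(y^+,1)$. Since $T(Y)\le T(|Z|)$ everywhere and $\max(\epsilon,|w|)\ge|\hat\mu_n|^{1/2}$,
$$E^*T(|Z|)-E^*T(Y)\ge\min(|\hat\mu_n|^{1/2},1)/64 .$$
Finally, $E\big|\hat{\mathcal J}_n-|Z_n|\big|\le n^{-1/2}$. ∎

### A.3. Proof for Theorem 3.1

We use the two-point method [5, 12]. At $\mu=ae_d$, with $Z$ the last coordinate of $Z_n$,
$$\hat{\mathcal J}_n=Z\cos a-\frac{Z^2\sin a}{2\sqrt n}+O(|Z|^3/n).$$
Since $E[Z^2\sin(Z\cos a)]=0$, it follows that
$$E\cos\hat{\mathcal J}_n=\exp(-\tfrac12\cos^2a)+O(1/n)$$
uniformly in $a$. Both $\exp(-\tfrac12\cos^2a)$ and $\phi'_\mu(e_d)=\cos a$ have nonzero derivative at $\pi/4$. In either problem, the targets at $\mu_0$ and $\mu_1$ are therefore at distance at least $c'n^{-1/2}$.

The two laws of the sample have total variation distance $2\Phi(1/2)-1<1/2$. Integrating the triangle inequality against the minimum of their densities shows that the two risks sum to at least $c'n^{-1/2}/2$. ∎

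### A.4. Proof for Theorem 4.1: Lower bounds

Theorem 3.1 gives the terms $n^{-1/2}$. For the other terms we hide bumps from the procedure, a standard device in oracle complexity [14].

*The functions.* Put $q=d-1$, write points as $(y,t)\in\mathbb R^q\times\mathbb R$, and set
$$\eta=\tfrac12n^{-1/4}(2N)^{-1/(2q)}.$$
For a finite set $\Pi\subset B(0,2)\subset\mathbb R^q$ and $\mu=(v,0)$, define
$$f(y,t)=\tfrac15\max_{a\in\Pi}(\eta t-|y-ta|)^+,\qquad \phi(y,t)=f(y-v,t)\,(1-t/\eta)^+,$$
with $f=0$ if $\Pi$ is empty.

The function $f$ is positively homogeneous and $4/5$-Lipschitz, and $0\le f\le\eta t^+/5$. The function $\phi$ is continuous and vanishes outside the slab $0<t<\eta$. Inside the slab its Lipschitz constant is at most $4/5+\eta/5\le1$. Moreover,
$$\phi(\mu+(y,t))-f(y,t)=-f(y,t)\min(t/\eta,1),$$
which is at most $t^2/5$ in absolute value. Thus $(\phi,\mu)\in\mathcal F_d$ with derivative $f$. Near the origin the remainder is continuous and homogeneous of degree two, so $\phi$ is second order Hadamard directionally differentiable at $\mu$.

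*The prior on $\mu$.* Fix a procedure, and draw $v\sim N(0,I_q/n)$. Let $\mathcal A$ be the $\sigma$-field generated by the sample and the randomization of the procedure. Given $\mathcal A$, the vector $v$ is normal with covariance $I_q/(2n)$, so its density is at most $n^{q/2}$. Hence for any $\mathcal A$-measurable points $c_1,\dots,c_N$,
$$P\big(\min_i|v-c_i|\le2\eta^2\,\big|\,\mathcal A\big)\le N(4\eta^2\sqrt n)^q=\tfrac12. \tag{A.2}$$

Run the procedure with every evaluation answered by zero. Denote its evaluation points by $(y_i,t_i)$ and its output by $Y^0$ or $(H^0,Y^0)$. These are $\mathcal A$-measurable. On the event $\mathcal N$ that $\phi$ vanishes at all the points $(y_i,t_i)$, the run on $\phi$ has the same output.

*The derivative.* Take $\Pi=\{0\}$, so that $f(e_d)=\eta/5$. If $\phi(y_i,t_i)\ne0$, then $|y_i-v|<\eta^2$. Hence $P(\mathcal N)\ge1/2$ by (A.2), and
$$E|Y^0|+E|Y-\eta/5|\ge\eta/10.$$
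The two terms are average risks for the zero function and for $\phi$. Thus $\mathcal R'_{n,N}\ge\eta/20$.

*The joint distribution.* Let $\mathcal R$ be the maximal risk of the procedure. Let $\Pi$ be an independent homogeneous Poisson process on $B(0,2)$, with intensity chosen so that the volume of a ball of radius $\eta$ corresponds to mean $1/N$. Put
$$\mathcal C=\{(y,t):t\ge1,\ |y|\le t\},\qquad c_1=E\min\{\operatorname{dist}(Z_n,\mathcal C^c),1\}>0.$$

For the zero function, the target is the law of $(Z_n,0)$. The definition of $\rho$ therefore gives
$$E\min(|Y^0|,1)\le\mathcal R,\qquad P(H^0\in\mathcal C)\ge c_1-\mathcal R.$$
For $\phi$, use the 2-Lipschitz test function $(h,s)\mapsto\min(|s-f(h)|,1)$. Since $E|\hat{\mathcal J}_n-f(Z_n)|\le d/\sqrt n$, we obtain
$$E\min(|Y-f(H)|,1)\le2\mathcal R+d/\sqrt n.$$
These inequalities hold for each $(v,\Pi)$, and hence under the prior. By the triangle inequality,
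$$E\big[1_{\mathcal N}\min(f(H^0),1)\big]\le3\mathcal R+d/\sqrt n. \tag{A.3}$$

We now bound the left side from below. Suppose $H^0=(y,t)\in\mathcal C$. Put $a_*=y/t$ and
$$U=B(a_*,\eta/2)\subset B(0,2),\qquad W=\bigcup_{i:\,0<t_i<\eta}B\big((y_i-v)/t_i,\eta\big).$$
If $\Pi$ meets $U$, then $f(H^0)\ge\eta/10$. If $\Pi$ misses $W$, then $\mathcal N$ occurs.

The sets $U$ and $W$ can intersect only if $|v-(y_i-t_ia_*)|\le2\eta^2$ for some $i$. By (A.2), they are disjoint with probability at least $1/2$ given $\mathcal A$. When they are disjoint, their Poisson counts are independent given $(\mathcal A,v)$. The probability that $\Pi$ meets $U$ and misses $W$ is then at least
$$(1-e^{-2^{-q}/N})e^{-1}\ge 2^{-q-1}/(eN).$$

Consequently, either $\mathcal R\ge c_1/2$, or the left side of (A.3) is at least $c_2\eta/N$ for some $c_2=c_2(d)>0$. By Theorem 3.1, $d/\sqrt n$ is at most a constant times $\mathcal R$. In both cases $\mathcal R\ge c_3(d)\eta/N$, as required. ∎

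### A.5. Proof for Theorem 4.1: Upper bounds

**Step 1: Normalization.** Put $r=n^{-1/2}\log n$. For large $n$, the event $|\hat\mu_n-\mu|\le r/2$ has probability at least $1-1/n$. In Steps 1–4 we condition on a sample in this event. Define
$$\psi(x)=\frac{\phi(\hat\mu_n+rx)-\phi(\hat\mu_n)}{r}.$$
Once $\phi(\hat\mu_n)$ is known, each value of $\psi$ costs one evaluation.

Write vectors of $\mathbb R^{d+1}$ as $w=(\bar w,w_0)$, and let $\mathbb B$ be the unit ball of $\mathbb R^{d+1}$. The unknown vertex is $m=(\bar m,m_0)$, where $\bar m=(\mu-\hat\mu_n)/r$ and $m_0=\psi(\bar m)$. It lies in $\mathbb B$, and
$$|\psi(x)-m_0-f(x-\bar m)|\le r|x-\bar m|^2. \tag{A.4}$$

The effect of misplacing the vertex by $w$ is
$$g_w(x)=f(x+\bar w)-f(x)-w_0.$$
Indeed, for $z\in\mathbb B$, (A.4) gives
$$|\psi(\bar z+x)-z_0-f(x)|\le|g_{z-m}(x)|+r(|x|+2)^2. \tag{A.5}$$
The function $g_w$ is 2-Lipschitz and bounded by $2|w|$. It satisfies
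$$g_{w+z}(x)=g_w(x)+g_z(x+\bar w),\qquad g_{\alpha w}(\alpha x)=\alpha g_w(x)\quad(\alpha>0). \tag{A.6}$$

Fix a center $x_0\in\mathbb R^d$, a tolerance $\ell\ge r(1+|x_0|)^2$ and $\beta\in(0,1]$. Call $w$ *$(A,R)$-flat* if
$$\operatorname{vol}\{x\in B(x_0,R):|g_{sw}(x)|>A\ell\}\le A\beta\qquad\text{for every }s\in[-1,1].$$
Flatness is preserved when $A$ increases, when $R$ decreases, and when $w$ is multiplied by a number in $[-1,1]$. The first identity in (A.6) and a union bound give an addition rule:

$$w_1,\dots,w_j\text{ are }(A,R)\text{-flat},\ \ \textstyle\sum_i|w_i|\le a\quad\Longrightarrow\quad \sum_iw_i\text{ is }(jA,R-a)\text{-flat}. \tag{A.7}$$

**Step 2: Testing flatness.** The passage from most $s$ to every $s$ in the next lemma is in the spirit of self-testing [3].

**Lemma A.1.** *Let $A,R\ge1$ and $A'=16A+12(R+4)^2$. For $z\in\mathbb B$ and $\lambda\in[0,1/2]$, put $w=\lambda(z-m)$. There is a test, using at most $C(d,A,R)\beta^{-1}\log n$ evaluations, that accepts if $w$ is $(A,R+3)$-flat and rejects if $w$ is not $(A',R)$-flat, in each case with probability at least $1-n^{-3}$.*

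*Proof.* Draw $X$ uniformly from $B(x_0,R+2)$, whose volume we call $V$. Independently draw $s$ uniformly from $[-1,1]$. With $\sigma=s\lambda$, compute
$$T=(1+\sigma)\,\psi\Big(\frac{X+\sigma\bar z}{1+\sigma}\Big)-\psi(X)-\sigma z_0.$$
If $\psi$ were exactly $m_0+f(\cdot-\bar m)$, homogeneity would give $T=g_{sw}(X-\bar m)$. Hence (A.4) yields
$$|T-g_{sw}(X-\bar m)|\le3r(|x_0|+R+4)^2\le L_R\ell,\qquad L_R=3(R+4)^2.$$
Let $\pi=P(|T|>(A+L_R)\ell)$ and $p=A\beta/V$. The point $X-\bar m$ is uniform on a ball that contains $B(x_0,R+1)$ and lies in $B(x_0,R+3)$. Thus $\pi\le p$ if $w$ is $(A,R+3)$-flat.

Conversely, suppose $\pi\le4p$. Then the set
$$\mathcal B=\{(x,s)\in B(x_0,R+1)\times[-1,1]:|g_{sw}(x)|>(A+2L_R)\ell\}$$
has measure at most $2V\pi\le8A\beta$. Fix $s\in[0,1]$. For every $s'\in[0,1]$, (A.6) gives
$$g_{sw}(x)=g_{s'w}(x)-g_{(s'-s)w}(x+s\bar w).$$
Suppose $x\in B(x_0,R)$ and $|g_{sw}(x)|>2(A+2L_R)\ell$. Since $|w|\le1$, for every $s'\in[0,1]$ either $(x,s')$ or $(x+s\bar w,s'-s)$ lies in $\mathcal B$. Integrating over $s'$ shows that such $x$ have measure at most $16A\beta$. For $s<0$, use $s'\in[-1,0]$. Thus $w$ is $(A',R)$-flat.

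Repeat the experiment $\lceil9p^{-1}\log n\rceil$ times. Accept if the event defining $\pi$ has relative frequency at most $2p$. By Chernoff's inequalities, the error probability is at most $n^{-3}$ both when $\pi\le p$ and when $\pi>4p$. ∎

**Step 3: Finding an approximate vertex.**

**Lemma A.2.** *For $\kappa>0$ there is $A=A(d,\kappa)$ such that the following holds for $n\ge n_0(d,\kappa)$ and all $x_0,\ell,\beta$ as above. With at most $n^\kappa/\beta$ evaluations, one can find $z\in\mathbb B$ such that $z-m$ is $(A,4)$-flat with probability at least $1-1/n$.*

*Proof.* Fix an integer $k>(d+1)/\min(\kappa,1)$. For $0\le j\le k$, put
$$Q=n^{1/k},\qquad \lambda_j=Q^{j-k}/2,\qquad R_j=6+8(k-j).$$
We construct compact convex sets $\Gamma_j\subset\mathbb B$, and constants $A_j$ depending only on $(d,k)$, such that if no test errs,
$$m\in\Gamma_j,\qquad \lambda_j(z-m)\text{ is }(A_j,R_j)\text{-flat for all }z\in\Gamma_j. \tag{A.8}$$
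Take $\Gamma_0=\mathbb B$ and $A_0=2$. Then (A.8) holds because $|g_{s\lambda_0(z-m)}|\le2/n\le2\ell$.

Suppose $\Gamma_j$ has been constructed. The difference set $\Gamma_j-\Gamma_j$ is the unit ball of a norm on its linear span. Choose a maximal family of points $z_i\in\Gamma_j$ whose pairwise distances in this norm exceed $1/Q$. Comparing volumes shows that there are at most $(1+2Q)^{d+1}$ of them. By maximality, the cells
$$\Gamma_{j,i}=\Gamma_j\cap\big(z_i+Q^{-1}(\Gamma_j-\Gamma_j)\big)$$
cover $\Gamma_j$.

For $z\in\Gamma_{j,i}$ there are $y,y'\in\Gamma_j$ with
$$\lambda_{j+1}(z-z_i)=\lambda_j(y-m)-\lambda_j(y'-m).$$
Both terms have norm at most 1. By (A.7),
$$\lambda_{j+1}(z-z_i)\text{ is }(2A_j,R_j-2)\text{-flat for all }z\in\Gamma_{j,i}. \tag{A.9}$$

Apply Lemma A.1 to each $z_i$, with $\lambda=\lambda_{j+1}$ and $(A,R)=(2A_j,R_j-5)$. Let $A'$ be the resulting constant. Let $\Gamma_{j+1}$ be the convex hull of the cells whose centers are accepted. If none is accepted, stop and return $0$.

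By (A.9), a cell containing $m$ is accepted, so $m\in\Gamma_{j+1}$. If $z_i$ is accepted, then $\lambda_{j+1}(z_i-m)$ is $(A',R_j-5)$-flat. By (A.7) and (A.9), $\lambda_{j+1}(z-m)$ is then $(2A',R_j-7)$-flat for every $z$ in its cell.

By Carathéodory's theorem, each point of $\Gamma_{j+1}$ is a convex combination of at most $d+2$ points of accepted cells. The corresponding weighted vectors are flat, and their norms sum to at most 1. One more application of (A.7) proves (A.8) for $j+1$, with $A_{j+1}=2(d+2)A'$.

Return any $z\in\Gamma_k$. Since $(z-m)/2$ is $(A_k,6)$-flat, $z-m$ is $(2A_k,4)$-flat.

There are at most $k(3Q)^{d+1}\le n^2$ tests, so the probability of any error is at most $1/n$. The number of evaluations is at most $C\beta^{-1}n^{(d+1)/k}\log n\le n^\kappa/\beta$ for large $n$, whatever the sample and the test outcomes. The sets $\Gamma_j$ depend only on finitely many test outcomes, so the procedure is measurable. ∎

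**Step 4: A given direction.** Let $u$ be a unit vector and let $25r\le\ell\le1$. Let $\omega$ be the volume of the unit ball of $\mathbb R^{d-1}$, and let $A$ be the constant of Lemma A.2. Apply that lemma with
$$t=\sqrt{\ell/r}-1\ge4,\qquad x_0=tu,\qquad\beta=c_0\ell^{d-1},\qquad c_0=\min\{1,\omega/(9A)\}.$$
We claim that if $w=z-m$ is $(A,4)$-flat, then $|g_w(x_0)|\le(4A+8)\ell$.

Suppose not. For all $s\in[0,1]$,
$$g_w(x_0)=g_{sw}(x_0)-g_{(s-1)w}(x_0+\bar w).$$
Hence for one of the points $y\in\{x_0,x_0+\bar w\}$, the set
$$I=\{s\in[-1,1]:|g_{sw}(y)|>(2A+4)\ell\}$$
has measure at least $1/2$. Note that $|y|\ge2$.

Consider the cylinder of points $x=\alpha y+\xi$ with $1-1/|y|\le\alpha\le1$, $\xi\perp y$ and $|\xi|\le\ell$. It lies in $B(x_0,4)$ and has volume $\omega\ell^{d-1}$. For such $x$ and $s\in I$, (A.6) and $\alpha\ge1/2$ give
$$|g_{\alpha sw}(x)|\ge\alpha|g_{sw}(y)|-2\ell>A\ell.$$
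The set $\alpha I$ has measure at least $1/4$. So the pairs $(x,s)\in B(x_0,4)\times[-1,1]$ with $|g_{sw}(x)|>A\ell$ have measure at least $\omega\ell^{d-1}/4>2A\beta$. This contradicts flatness and proves the claim.

Define $\hat f_{\rm loc}(u)=(\psi(\bar z+tu)-z_0)/t$. By (A.5), with probability at least $1-1/n$,
$$|\hat f_{\rm loc}(u)-f(u)|\le\frac{(4A+8)\ell+r(t+2)^2}{t}\le\tau:=(5A+13)\sqrt{r\ell}. \tag{A.10}$$

**Step 5: The bound for $\mathcal R'_{n,N}$.** Since $\kappa$ is arbitrary, it suffices to prove both upper bounds with $n^{3\kappa}\log n$ in place of $n^\kappa$. If $N\le n^{2\kappa}$, both follow from (2.1) with $\epsilon=n^{-1/4}$, because $(2d-1)/(2d-2)\le3/2$.

Otherwise put
$$M=Nn^{-2\kappa}>1,\qquad \ell=\max\{M^{-1/(d-1)},25r\}.$$
The search in Step 4 uses at most $Mn^\kappa/c_0=Nn^{-\kappa}/c_0$ evaluations, and
$$\tau\le C\big(r+r^{1/2}M^{-1/(2d-2)}\big). \tag{A.11}$$
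Return $\hat f_{\rm loc}(e_d)$, truncated to $[-1,1]$. Its unconditional mean absolute error is at most $\tau+4/n$. This proves the bound for $\mathcal R'_{n,N}$.

**Step 6: The bound for $\mathcal R_{n,N}$.** Independently of $Z_n^*$, apply Lemma A.2 with $x_0=0$, $\ell=r$ and $\beta=1/M$, and call the result $z$. Put $u=Z_n^*/|Z_n^*|$. Draw an independent radius $\alpha$ so that $\alpha u$ is uniform on $\{x:1/2\le|x|\le1\}$, and define
$$\hat f_{\rm glob}(u)=\frac{\psi(\bar z+\alpha u)-z_0}{\alpha}.$$
Suppose the sample is as in Step 1 and this search succeeds. Then flatness and (A.5) give
$$|\hat f_{\rm glob}(u)-f(u)|\le2(A+9)r,$$
except with probability at most $C/M$ over $(u,\alpha)$.

Also compute $\hat f_{\rm loc}(u)$ with the parameters of Step 5. Obtain $\hat f(u)$ by projecting $\hat f_{\rm glob}(u)$ first onto $[\hat f_{\rm loc}(u)-\tau,\hat f_{\rm loc}(u)+\tau]$ and then onto $[-1,1]$. When (A.10) holds, both intervals contain $f(u)$, so
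$$|\hat f(u)-f(u)|\le\min\{|\hat f_{\rm glob}(u)-f(u)|,2\tau\}.$$
The error never exceeds 2. Therefore
$$E|\hat f(u)-f(u)|\le C(r+\tau/M+1/n). \tag{A.12}$$

Return $(H,Y)=(Z_n^*,|Z_n^*|\hat f(u))$. This uses at most $(1+1/c_0)Nn^{-\kappa}+3\le N$ evaluations for large $n$. The radius $|Z_n^*|$ is independent of $(u,\hat f(u))$, and $E|\hat{\mathcal J}_n-f(Z_n)|\le d/\sqrt n$. Hence
$$E\rho\big((H,Y),(Z_n,\hat{\mathcal J}_n)\big)\le\sqrt d\,E|\hat f(u)-f(u)|+d/\sqrt n. \tag{A.13}$$
By (A.11) and (A.12), this is at most
$$C\big(r+r^{1/2}M^{-(2d-1)/(2d-2)}\big)\le Cn^{3\kappa}(\log n)\,\gamma_{n,N}.\qquad∎$$

### A.6. Proof for Theorem 4.2

In the preliminary stage, evaluate $\phi(\hat\mu_n)$ and apply Lemma A.2 with $\kappa/2$, $x_0=0$, $\ell=r$ and $\beta=n^{-1/4}$. This takes at most $n^{1/4+\kappa}$ evaluations for large $n$.

Generate each replicate as in Step 6, but let $\hat f_{\rm loc}(u)$ be the difference quotient in (2.1) with $h=u$ and $\epsilon=r^{1/2}$. When $|\hat\mu_n-\mu|\le r/2$, its error is at most $\tau=2r^{1/2}$. Each replicate then needs two new evaluations.

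The bound (A.12) holds with $M=n^{1/4}$, and its right side is $O(n^{-1/2}\log n)$. The coupling bound (A.13) remains valid when the law of the replicate is also conditioned on the preliminary stage. ∎
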